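# A SHORT PROOF THAT NEURAL NETWORKS LEARN BOOLEAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Learning Boolean functions with neural networks* shows that gradient descent on the output layer of a random 2-layer network agnostically learns functions on the hypercube, in a number of iterations logarithmic in $1/\epsilon$. In this work we give a short, self-contained proof. It uses one telescoping identity, the fact that the training loss never increases, and a moment bound for averages of real random variables. The companion theorem on parities and the hinge loss needs even less, because every iterate up to the stopping time is an exact multiple of the first. For both losses we analyze the original algorithm and obtain smaller bounds on width, samples and iterations.

## 1 INTRODUCTION

The Boolean hypercube is one of the few settings where neural network training can be followed from initialization to test error. *Learning Boolean functions with neural networks* (Anonymous), cited below as LBF, does this for networks with random hidden weights and trained output weights. Its main result (Theorem 4.11 there) says that, on the mean squared loss, the network competes with the best approximation of the target by parities on which the activation has Fourier coefficients of magnitude at least $\alpha$. Its Theorem 4.12 treats a single parity with the hinge loss.

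The difficulty is that the same weights and samples are reused at every step. The residual depends on them, so a law of large numbers cannot be applied to it directly.

In this work we arrange the argument so that sampling error is only ever measured on non-random functions. The table compares the resulting parameters with those in the appendix of LBF, for a target with $\|g\|_2=1$. The notation $\tilde O$ hides logarithmic factors.

| | Width and samples | Iterations |
|---|---|---|
| Squared loss, LBF | $\tilde O(\lVert g\rVert_\infty\alpha^{-24}\epsilon^{-4})$ | $O(\alpha^{-4}\log(1/\epsilon))$ |
| Squared loss, here | $\tilde O(\alpha^{-8}\epsilon^{-2}+\lVert g\rVert_\infty\alpha^{-6}\epsilon^{-1})$ | $\lceil\alpha^{-2}\ln(2/\epsilon)\rceil$ |
| Hinge loss, LBF | $\tilde O(\alpha^{-20}\epsilon^{-4})$ | $O(\alpha^{-2}\log(1/\epsilon))$ |
| Hinge loss, here | $\tilde O(\alpha^{-4}\epsilon^{-2})$ | at most $\lceil\alpha^{-2}\rceil$ |

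One point about the statement needs care. The main text of LBF abbreviates the width as $m=poly(1/\alpha)\,poly(\|g\|_2/\epsilon)$, but the value specified in its appendix also contains $\|g\|_\infty$. We prove the theorem in that precise form. At success probability $1-1/m$ the dependence on $\|g\|_\infty$ cannot simply be dropped (Remark 4.8). We also prove the theorem without it, with success probability $1-m^{\gamma-1}$ for any fixed $\gamma>0$.

## 2 RELATED WORK

The closest work is Vempala & Wilmes (2019), who proved the corresponding theorem on the sphere. The operators $\mathcal J$ and $T_Z$ below come from their paper, and the Fourier description of $\mathcal J$ on the hypercube comes from LBF. The squared loss proof in LBF runs through Lemmas 3.3 and 3.5–3.8 of Vempala & Wilmes. It approximates all units simultaneously, expands the random residual in those units, and controls the coefficients throughout training. Bowman & Montúfar (2022), who train both layers by gradient flow, also measure sampling error on the random residual, and they use empirical process theory to do so. Our proof needs none of these steps.

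Measuring sampling error along the population iteration is a known idea in the theory of early stopping for a fixed kernel (Yao et al., 2007; Rosasco & Villa, 2015), and we borrow it. There it is combined with concentration inequalities in Hilbert space. For random features, Carratino et al. (2018) obtain sharp statistical rates from a six-term error decomposition that passes through two ridge regression problems; see also Nguyen & Mücke (2025). Our simplification is to handle weights and samples in one comparison, directly on functions, where scalar averages suffice. Lemma A.3, which permits this, is a crude discrete relative of the growth bound for gradient flow in Ma et al. (2020).

For the hinge loss, LBF shows that the iterates stay near a line, with a new probabilistic estimate at each step. We keep that picture, but observe that the iterates lie exactly on the line through the first one.

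## 3 PRELIMINARIES AND SETTING

Let $\mathcal H$ be the space of real functions on $\{-1,1\}^n$, with $\|h\|_2^2=\mathbb E_x h(x)^2$ for uniform $x$. The parities $\chi_S(x)=\prod_{j\in S}x_j$ are an orthonormal basis, and $\widehat h(S)$ denotes the coefficient of $\chi_S$ in $h$. For a family $\mathcal S$ of subsets of $[n]$, write $h^{\mathcal S}=\sum_{S\in\mathcal S}\widehat h(S)\chi_S$.

The activation $\sigma$ always satisfies $|\sigma|\le1$ on $[-n,n]$. For a list $Z$ of $m$ points of the hypercube, with repetitions counted, define

$$\mathcal Jh(y)=\mathbb E_x\,h(x)\sigma(x\cdot y),\qquad T_Zh(y)=\frac1m\sum_{z\in Z}h(z)\sigma(z\cdot y),\qquad \langle h,h'\rangle_Z=\frac1m\sum_{z\in Z}h(z)h'(z).$$

With $\|h\|_Z^2=\langle h,h\rangle_Z$, Cauchy–Schwarz gives

$$\|\mathcal Jh\|_\infty\le\|h\|_2,\qquad \|T_Zh\|_\infty\le\|h\|_Z.\tag{1}$$

The next fact is used only to specialize the general theorems to sign and ReLU units.

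**Fact 3.1** (O'Donnell, 2021, Theorem 5.19). *Let $n$ be odd and $Maj(x)=\mathrm{sign}(\sum_jx_j)$. If $|S|$ is even, then $\widehat{Maj}(S)=0$. If $|S|=s$ is odd, then*

$$|\widehat{Maj}(S)|=\frac{\binom{(n-1)/2}{(s-1)/2}}{\binom{n-1}{s-1}}\cdot\frac{\binom{n-1}{(n-1)/2}}{2^{n-1}}.$$

The first factor is at least $n^{1-s}$. The second is the largest of $n$ numbers that sum to $1$. Hence $|\widehat{Maj}(S)|\ge n^{-s}$ for odd $s$.

### 3.1 TRAINING PROCEDURES

The hidden weights $W$ and the samples $X$ are independent lists, each of $m\ge4$ independent uniform points of the hypercube. After $i$ steps the network is $f_i(x)=\sum_{u\in W}a_i(u)\sigma(u\cdot x)$, with $a_0=0$. The target is $g\in\mathcal H$. Throughout, we write

$$P=T_WT_X,\qquad \ell=\lceil\log_2m\rceil.$$

Both update rules, including their learning rates, are those of LBF.

#### 3.1.1 MEAN SQUARED LOSS

A gradient step adds $m^{-2}\sum_{x\in X}(g-f_i)(x)\,\sigma(u\cdot x)$ to $a_i(u)$. Therefore $f_{i+1}=f_i+P(g-f_i)$, and

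$$g-f_t=(I-P)^tg.\tag{2}$$

#### 3.1.2 HINGE LOSS

A gradient step adds $m^{-2}\sum_{x\in X}\mathbf 1(g(x)f_i(x)\le1)\,g(x)\sigma(u\cdot x)$ to $a_i(u)$. Therefore

$$f_{i+1}=f_i+P\big(\mathbf 1(gf_i\le1)\,g\big).\tag{3}$$

## 4 RESULTS

We begin with the eigenfunctions of $\mathcal J$, as identified in LBF.

**Proposition 4.1.** *Let $\lambda_S=\mathbb E_x\,\chi_S(x)\sigma(\sum_jx_j)$. Then $|\lambda_S|\le1$ and $\mathcal J\chi_S=\lambda_S\chi_S$.*

*Proof.* The bound follows from $|\sigma|\le1$. For the identity, replace each $x_j$ by $x_jy_j$ in $\mathbb E_x\,\chi_S(x)\sigma(x\cdot y)$. □

Let $\mathcal S_{odd}$ consist of the sets of odd size at most $k$. Let $\mathcal S_{even}$ consist of the singletons and the sets of even size at most $k$. The *scaled ReLU* is $\sigma(s)=\max(0,s)/n$. The next two results are Theorems 4.2 and 4.4 of LBF, without their assumption that $n$ is at least twice the squared degree.

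**Theorem 4.2.** *Let $n\ge3$ be odd, $k\ge1$ and $0<\epsilon<\|g\|_2$. There are*

$$t=n^{O(k)}\log(2\|g\|_2/\epsilon),\qquad m=n^{O(k)}\,\tilde O\big(\|g\|_2^2/\epsilon^2+\|g\|_\infty/\epsilon\big)$$

*such that training on the mean squared loss gives $\|g-f_t\|_2\le\|g-g^{\mathcal S}\|_2+\epsilon$ with probability at least $1-1/m$. Here $\mathcal S=\mathcal S_{odd}$ for sign units and $\mathcal S=\mathcal S_{even}$ for scaled ReLU units.*

*Proof.* Apply Theorem 4.7 to Examples 4.5 and 4.6. □

If $g$ is $\pm1$-valued or has degree $O(k)$, then $\|g\|_\infty\le n^{O(k)}\|g\|_2$, so the width is $n^{O(k)}poly(\|g\|_2/\epsilon)$.

**Theorem 4.3.** *Let $n\ge3$ be odd, $g=\chi_S$ with $|S|=k\ge1$, and $0<\epsilon<1$. Use sign units with $k$ odd, or scaled ReLU units with $k$ even or $k=1$. There are $t=n^{O(k)}$ and $m=n^{O(k)}\tilde O(\epsilon^{-2})$ such that $t$ steps of (3) give hinge loss at most $\epsilon$ with probability at least $1-1/m$.*

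*Proof.* Apply Theorem 4.9 to Examples 4.5 and 4.6. □

We now pass to general activations.

**Definition 4.4.** *For $\alpha>0$, we call $\sigma$ an $(\mathcal S,\alpha)$ activation if $|\lambda_S|\ge\alpha$ for all $S\in\mathcal S$.*

This agrees with the definition in LBF, since the unit $x\mapsto\sigma(u\cdot x)$ has Fourier coefficient $\mathcal J\chi_S(u)=\pm\lambda_S$ on $S$.

**Example 4.5.** For odd $n$, the sign function has $\lambda_S=\widehat{Maj}(S)$. By Fact 3.1 it is an $(\mathcal S_{odd},n^{-k})$ activation.

**Example 4.6.** For odd $n$, the scaled ReLU is an $(\mathcal S_{even},\frac12n^{-k})$ activation. First, $n\lambda_\emptyset\ge\Pr[\sum_ix_i\ge1]=\frac12$. Next, let $j\in S$. The sum $s=\sum_{i\ne j}x_i$ is even, and checking the cases $s<0$, $s=0$ and $s>0$ gives

$$\mathbb E_{x_j}\,x_j\max(0,s+x_j)=\tfrac12\,\mathbb E_{x_j}\big(1+Maj(x)\big).$$

Multiply by $\chi_{S\setminus\{j\}}$ and average. This gives $n\lambda_S=\frac12$ if $|S|=1$, and $n\lambda_S=\frac12\widehat{Maj}(S\setminus\{j\})$ otherwise. Now apply Fact 3.1.

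The following is the main theorem, Theorem 4.11 of LBF. We assume $\epsilon<\|g\|_2$, since otherwise $f_0=0$ already meets the bound.

**Theorem 4.7.** *Let $\sigma$ be an $(\mathcal S,\alpha)$ activation, let $\|g-g^{\mathcal S}\|_2\le\epsilon_0$, and let $0<\epsilon<\|g\|_2$. Train on the mean squared loss for $t\ge\alpha^{-2}\ln(2\|g\|_2/\epsilon)$ steps. Then*

$$\|g-f_t\|_2\le\epsilon_0+\epsilon$$

*holds:*

*1.) with probability at least $1-m^{-3}$, if $m\ge(48\,\ell t^2\|g\|_2/\epsilon)^2$ and $m\ge96\,\ell t^3\|g\|_\infty/\epsilon$;*

*2.) with probability at least $1-16t^4\|g\|_2^2/(m\epsilon^2)$, for every $m$.*

*Proof.* This is proved in Appendix A.1. □

In particular, by part 2, any $m\ge(4t^2\|g\|_2/\epsilon)^{2/\gamma}$ gives success probability at least $1-m^{\gamma-1}$.

The idea is to compare the true residual $(I-P)^tg$ with $R_t=(I-\mathcal J^2)^tg$, which Proposition 4.1 describes completely. Their difference is a sum of the errors $(\mathcal J^2-P)R_i$, each carried forward by a power of $I-P$. Each error is small because $R_i$ is not random. Carrying it forward costs only a factor of $t$, because gradient descent does not increase the training loss.

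**Remark 4.8.** No width $m\ge16$ depending only on $\alpha$ and $\|g\|_2/\epsilon$ can give success probability $1-1/m$ in general. Take $\sigma\equiv1$, $\mathcal S=\{\emptyset\}$ and $\alpha=1$. Then every $f_i$ with $i\ge1$ equals the sample mean of $g$. Choose $q=2^{-d}\in[4/m^2,8/m^2)$ and $n>d$, and put

$$g(x)=1+q^{-1/2}\,x_{d+1}\,\mathbf 1(x_1=\dots=x_d=1).$$

Here $\|g\|_2=\sqrt2$ and $\epsilon_0=1$. With probability $mq(1-q)^{m-1}\ge mq(1-mq)>2/m$, exactly one sample has $x_1=\dots=x_d=1$. In that case $\|g-f_i\|_2^2=1+1/(m^2q)>9/8$ for all $i\ge1$, so no iterate achieves $\epsilon=1/20$.

Finally, we state Theorem 4.12 of LBF with our parameters.

**Theorem 4.9.** *Let $g=\chi_S$, $|\lambda_S|=\alpha>0$ and $0<\epsilon<1$. Let $t=\lceil(1-\epsilon/2)\alpha^{-2}\rceil$ and $m\ge(48\,\ell t/\epsilon)^2$. With probability at least $1-1/m$, the update (3) gives*

$$\mathbb E_x\max\big(0,1-g(x)f_t(x)\big)\le\epsilon.$$

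*Proof.* This is proved in Appendix A.2. □

Here the idea is that the gradient stays constant until some sample has margin above $1$. Until then $f_i=iPg$, so only the first step has to be estimated.

## 5 CONCLUSION AND FUTURE DIRECTIONS

Both learning guarantees of LBF follow from one estimate, that $Ph$ is close to $\mathcal J^2h$ for a fixed function $h$. As in LBF, we invoke no convergence theorem for convex optimization, and a representation theorem comes out as a consequence. We have not optimized the powers of $1/\alpha$. The hinge loss proof, like the original, controls the network at a stopping time. It would be interesting to find an equally short argument for the later iterates.

## REFERENCES

Anonymous. Learning Boolean functions with neural networks. Manuscript under double-blind review. Cited as LBF.

Benjamin Bowman and Guido Montúfar. Implicit bias of MSE gradient optimization in underparameterized neural networks. arXiv:2201.04738, 2022.

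Luigi Carratino, Alessandro Rudi, and Lorenzo Rosasco. Learning with SGD and random features. arXiv:1807.06343, 2018.

Chao Ma, Lei Wu, and Weinan E. The slow deterioration of the generalization error of the random feature model. arXiv:2008.05621, 2020.

Mike Nguyen and Nicole Mücke. Random feature approximation for general spectral methods. arXiv:2506.16283, 2025.

Ryan O'Donnell. *Analysis of Boolean Functions*. arXiv edition, 2021.

Lorenzo Rosasco and Silvia Villa. Learning with incremental iterative regularization. *Advances in Neural Information Processing Systems*, 28:1630–1638, 2015.

Haskell P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.

Santosh Vempala and John Wilmes. Gradient descent for one-hidden-layer neural networks: Polynomial convergence and SQ lower bounds. *Conference on Learning Theory*, 2019. arXiv:1805.02677.

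Yuan Yao, Lorenzo Rosasco, and Andrea Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 26:289–315, 2007.

## A APPENDIX

For an even integer $p\ge2$ and a real random variable $Y$, let $N_p(Y)=(\mathbb E\,Y^p)^{1/p}$. This is a norm. By Markov's inequality,

$$\Pr\big[\,|Y|>3N_{2\ell}(Y)\,\big]\le9^{-\ell}\le m^{-3}.\tag{4}$$

Set

$$\delta_2(A,B)=\frac A{\sqrt m},\qquad \delta_p(A,B)=p\Big(\frac A{\sqrt m}+\frac{2B}m\Big)\quad\text{for }p\ge4.$$

The following is a weak form of the inequality of Rosenthal (1970). We include the standard proof.

**Fact A.1.** *If $Y_1,\dots,Y_m$ are i.i.d. with $\mathbb EY_j^2\le A^2$ and $|Y_j|\le B$, then $N_p\big(\frac1m\sum_j(Y_j-\mathbb EY_j)\big)\le\delta_p(A,B)$.*

*Proof.* For $p=2$ this is additivity of variance. In general, expand $\mathbb E\big(\sum_j(Y_j-\mathbb EY_j)\big)^p$ and group the terms by which of the $p$ factors share an index. There are at most $p^p$ such patterns. A pattern in which some index occurs only once contributes $0$. Any other pattern, with $r\le p/2$ distinct indices, contributes at most $m^rA^{2r}(2B)^{p-2r}\le(A\sqrt m+2B)^p$. Sum over patterns, take $p$-th roots and divide by $m$. □

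**Lemma A.2.** *Let $h\in\mathcal H$ be non-random, with $\|h\|_2\le A$ and $\|h\|_\infty\le B$, and put $e=(\mathcal J^2-P)h$. Let $z$ be a fixed point of the hypercube, or the $j$-th sample for a fixed $j$. Then each of $e(z)$, $\|e\|_2$ and $\|e\|_X$ has $N_p$-norm at most $2\delta_p(A,B)$.*

*Proof.* Since $e=(\mathcal J-T_W)\mathcal Jh+T_W(\mathcal J-T_X)h$ and $|\sigma|\le1$,

$$|e(z)|\le\big|(\mathcal J-T_W)\mathcal Jh(z)\big|+\frac1m\sum_{u\in W}\big|(\mathcal J-T_X)h(u)\big|.$$

Given $X$, the point $z$ is fixed, and $(T_W-\mathcal J)\mathcal Jh(z)$ is the centered average of the i.i.d. variables $\mathcal Jh(u)\sigma(u\cdot z)$, $u\in W$. Given $W$, each $(T_X-\mathcal J)h(u)$ is the centered average of the i.i.d. variables $h(x)\sigma(x\cdot u)$, $x\in X$. Fact A.1 applies to both, since $|\mathcal Jh|\le\|h\|_2\le\min(A,B)$ by (1). Hence $N_p(e(z))\le2\delta_p(A,B)$.

By Jensen's inequality, $\|e\|_2^p$ and $\|e\|_X^p$ are at most the averages of $e(z)^p$ over the hypercube and over $X$, respectively. Taking expectations gives the other two bounds. □

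### A.1 MEAN SQUARED LOSS GUARANTEES

The next lemma is deterministic, so it may be applied to functions that depend on $W$ and $X$.

**Lemma A.3.** *For all $W$, $X$, $h\in\mathcal H$ and $j\ge0$, we have $\|(I-P)^jh\|_2\le\|h\|_2+j\|h\|_X$.*

*Proof.* Exchanging the sums over $X$ and $W$, and then using (1), gives

$$\langle h,Ph\rangle_X=\|T_Xh\|_W^2\ge\|Ph\|_X^2.$$

Expanding the square now shows that $\|(I-P)h\|_X\le\|h\|_X$ for every $h$. Also $\|Ph\|_\infty\le\|h\|_X$, by (1) applied twice. So in

$$(I-P)^jh=h-\sum_{i=0}^{j-1}P(I-P)^ih,$$

each term of the sum is bounded pointwise by $\|h\|_X$. □

*Proof of Theorem 4.7.* Consider the non-random functions

$$R_i=(I-\mathcal J^2)^ig=\sum_S(1-\lambda_S^2)^i\,\widehat g(S)\chi_S.$$

By Parseval's identity, $\|R_i\|_2\le\|g\|_2$. Separating the sets in $\mathcal S$ from the rest gives

$$\|R_t\|_2\le\exp(-\alpha^2t)\|g\|_2+\epsilon_0\le\epsilon/2+\epsilon_0.$$

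By (2), it remains to show that $D:=\|(I-P)^tg-R_t\|_2$ is at most $\epsilon/2$ with the stated probabilities.

Put $e_i=(\mathcal J^2-P)R_i=(I-P)R_i-R_{i+1}$. Telescoping gives

$$(I-P)^tg-R_t=\sum_{i=0}^{t-1}(I-P)^{t-1-i}e_i,$$

so by Lemma A.3,

$$D\le\sum_{i=0}^{t-1}\big(\|e_i\|_2+(t-1)\|e_i\|_X\big).$$

By (1), $\|R_{i+1}-R_i\|_\infty=\|\mathcal J^2R_i\|_\infty\le\|g\|_2$. Hence $\|R_i\|_\infty\le t\|g\|_\infty$ for $i<t$. Applying Lemma A.2 to each $R_i$ yields

$$N_p(D)\le2t^2\,\delta_p\big(\|g\|_2,\;t\|g\|_\infty\big).$$

For part 1, take $p=2\ell$. By (4), with probability at least $1-m^{-3}$,

$$D\le\frac{12\,\ell t^2\|g\|_2}{\sqrt m}+\frac{24\,\ell t^3\|g\|_\infty}{m}\le\frac\epsilon4+\frac\epsilon4.$$

For part 2, take $p=2$. Then $\Pr[D>\epsilon/2]\le4\,\mathbb ED^2/\epsilon^2\le16t^4\|g\|_2^2/(m\epsilon^2)$. □

### A.2 HINGE LOSS GUARANTEES

*Proof of Theorem 4.9.* Put $e=(\mathcal J^2-P)g=\alpha^2g-Pg$. Since $g^2=1$, we have $g\,Pg=\alpha^2-ge$. The assumption on $m$ gives

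$$6\,\delta_{2\ell}(1,1)\le\frac{24\ell}{\sqrt m}\le\frac\epsilon{2t}.$$

By Lemma A.2, (4) and a union bound, with probability at least $1-(m+1)m^{-3}\ge1-1/m$ we have

$$\|e\|_2\le\frac\epsilon{2t}\qquad\text{and}\qquad|e(x)|\le\frac\epsilon{2t}\quad\text{for all }x\in X.$$

On this event we claim that $f_i=iPg$ for all $i\le t$. This holds for $i=0$. Suppose it holds for some $i<t$. Then $i\alpha^2<1-\epsilon/2$, so every $x\in X$ satisfies

$$g(x)f_i(x)\le i\alpha^2+i|e(x)|<1.$$

Thus the indicator in (3) equals $1$ on $X$. Since $Ph$ depends only on the values of $h$ on $X$, we get $f_{i+1}=f_i+Pg$, which proves the claim.

Consequently $1-gf_t=1-t\alpha^2+t\,ge\le\epsilon/2+t|e|$ at every point of the hypercube. Therefore

$$\mathbb E_x\max\big(0,1-g(x)f_t(x)\big)\le\epsilon/2+t\|e\|_2\le\epsilon.\qquad\square$$
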